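# How Well Can Fresh Data Be Priced by Time Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fresh data market of Zhang, Arafa, Huang and Poor, a source sells updates to one destination with a known age of information (AoI) cost. They showed that prices depending only on time earn more than half of the optimal profit if the AoI cost is convex and the demand for freshness is constant over a known horizon. We ask what survives when demand varies over time, as it does under peak hours, discounting or a random deadline. Suppose that the derivative of the AoI cost is log-concave. We prove that time-dependent pricing then earns at least the fraction $\gamma=\max_{x>0}(1-e^{-x})^2/x\approx0.4073$ of the optimal profit, for every demand profile and every nondecreasing convex (or supermodular) operational cost. This constant is best possible, already for the linear AoI cost. Convexity of the AoI cost alone guarantees no constant. If the optimum uses at most $K$ updates, the worst-case ratio of optimal to time-dependent profit over all nondecreasing AoI costs is exactly $(n+1)/2+K/2^{n+1}$, where $n=\lfloor\log_2K\rfloor$. Convex costs with a random deadline approach this ratio.

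## I. Introduction

### A. Motivation

An update is worth less when another one has just arrived or is about to arrive. A source that posts a separate price for each time instant therefore competes with itself. Zhang, Arafa, Huang and Poor [1] quantified this effect for a convex AoI cost on a fixed horizon. They found that the best *time-dependent* pricing sells one update and can be implemented by a flat price. It nevertheless earns more than half the profit of *quantity-based* pricing, which is optimal.

In that model, staleness is equally harmful at every moment. The usual reason to vary a price over time, however, is that demand varies. Traffic data matter at rush hour, and a monitoring task may end at an unknown date. Selling a single update can then be arbitrarily unprofitable, so the source has to sell many updates that undercut one another.

**Question 1.** *What fraction of the optimal profit does time-dependent pricing guarantee when the demand for freshness varies arbitrarily over time?*

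### B. Solution Approach and Contributions

The argument in [1] rearranges interarrival times. It relies on constant demand and on convexity, which raises a second question.

**Question 2.** *Is convexity of the AoI cost the property that limits the loss?*

We represent the surplus of an update policy by weights on intervals. Time-dependent prices collect the weight of an interval when exactly one sold update lies in it. We choose the updates to sell using a randomly shifted grid on a virtual clock, whose speed is adapted to the market. The main step is an invariant showing that this adaptation never gets stuck.

All results concern one source and one destination with complete information, and a nondecreasing supermodular operational cost.

- *A Sharp Constant.* If the marginal AoI cost is log-concave, time-dependent pricing loses a factor of at most $1/\gamma\approx2.4554$ under every demand profile (Theorem 1). This is the exact worst case for each such AoI cost with positive slope at zero (Theorem 2).
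- *General AoI Costs.* We find the exact worst-case loss when the optimum uses at most $K$ updates. It is $1+\frac12\log_2K$ at powers of two and linear in between. Restricting to convex AoI costs and random deadlines does not reduce it (Theorem 3).
- *Constant Demand and Flat Prices.* With constant demand, the factor $1/\gamma$ is still tight, and natural concave costs outside our class exceed it (Proposition 1). With varying demand, flat prices guarantee no constant even for the linear AoI cost (Proposition 2).

Section II reviews earlier work and Section III sets up the model. Section IV reduces pricing to the design of a clock. Sections V and VI prove the theorems, Section VII gives further properties, Section VIII evaluates the bounds, and Section IX concludes.

## II. Related Work

The closest works are [1] and its journal version [2]. The latter adds subscriptions and a discounted infinite horizon, and shows that time-dependent pricing becomes optimal in the limit of heavy discounting. Its finite-horizon solution for time-dependent pricing still assumes convexity, and it describes the general case as difficult. We know of no earlier constant guarantee that is uniform over demand profiles. Other models of freshness markets treat payments to samplers [3] and subscriptions in gossip networks [4]. Nonlinear AoI costs appear in [5], [6], and AoI measured at query times appears in [7].

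Time-dependent pricing is a case of item pricing for one submodular buyer. Babaioff *et al.* [8] related that problem to unique coverage [9] and established a logarithmic efficiency loss. Lemma 1 below is the known characterization by marginal values [1], [10], which we prove for completeness. Logarithmic bounds are thus to be expected. What Theorem 3 adds is the exact value and its realization by a convex AoI cost.

Several of our tools are borrowed. The cost allocation in Lemma 2 is Shapley's [11], and the sign-change argument in Lemma 5 is standard in total positivity [12]. Randomly shifted geometric grids are common in online algorithms, where Epstein and Levin obtained the same number 2.455 for interval selection [13]. Nested binary families of intervals give the standard lower bound in conflict-free coloring; see [14]. To our knowledge, the adaptive clock and its invariant are new.

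## III. System Model

### A. System Overview

*1) Updates and AoI:* An update policy is a finite set $\mathcal S=\{S_1<\dots<S_K\}\subset(0,\infty)$. We put $S_0=0$ and, unless stated otherwise, $S_{K+1}=\infty$. The AoI at time $t$ is $\Delta_t=t-U_t$, where $U_t=\max\{S_k:S_k\le t\}$.

*2) Destination's AoI Cost:* The AoI cost $f$ is continuous and nondecreasing, with $f(0)=0$. A *demand profile* is a Borel measure $\mu$ on $(0,\infty)$ with $\int f\,d\mu<\infty$. The aggregate AoI cost is
$$\Gamma(\mathcal S)=\int f(\Delta_t)\,\mu(dt).$$
The model of [1] takes $\mu$ to be Lebesgue measure on $[0,T]$, which we call *constant demand*. Discounting corresponds to the density $e^{-\beta t}$, a *random deadline* $\tau$ to the density $\Pr(\tau\ge t)$, and scheduled queries to atoms.

Let $g(s,t)=f(t)-f(t-s)$ for $0\le s\le t$. The value of a policy to the destination is
$$V(\mathcal S)=\Gamma(\emptyset)-\Gamma(\mathcal S)=\int g(U_t,t)\,\mu(dt).$$
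The integrand is the maximum of $g(s,t)$ over $s\in\mathcal S\cup\{0\}$ with $s\le t$. Hence $V$ is nondecreasing and submodular.

*3) Source's Operational Cost:* The cost $C(\mathcal S)$ is nondecreasing, with $C(\emptyset)=0$. It is also supermodular: for $s\notin\mathcal S$, the increment $C(\mathcal S\cup\{s\})-C(\mathcal S)$ is nondecreasing in $\mathcal S$. This covers the convex functions of $|\mathcal S|$ in [1], time-varying costs per update, and expected convex costs up to a random deadline. All costs and prices are expected present values.

### B. Stackelberg Game

The source commits to prices $p(t)\ge0$ in Stage I. In Stage II, the destination maximizes $V(\mathcal S)-\sum_{s\in\mathcal S}p(s)$, breaking ties in the source's favor. Let $\Pi_t$ be the supremum of the source's profit over such prices and best responses.

The benchmark is the largest surplus,
$$\Pi^*=\sup_{\mathcal S}W(\mathcal S),\qquad W(\mathcal S)=V(\mathcal S)-C(\mathcal S).$$
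No pricing scheme earns more, because the destination can decline all updates. Conversely, offering only the bundle $\mathcal S$ at price $V(\mathcal S)$ earns $W(\mathcal S)$.

If $C$ depends only on $|\mathcal S|$, then $\Pi^*$ is also the optimal quantity-based profit, as in [1]. Indeed, $V$ is upper semicontinuous in the update times on $[0,\infty]^K$, so it has a maximum over policies with at most $K$ updates. The source can charge this maximum for the first update, nothing for the next $K-1$, and a prohibitive price afterwards.

## IV. Time-Dependent Pricing Scheme

### A. Destination's Update Policy in Stage II

The destination will pay at most the marginal value of an update, which is
$$V(\mathcal S)-V(\mathcal S\setminus\{S_k\})=\int_{[S_k,S_{k+1})}[f(t-S_{k-1})-f(t-S_k)]\,\mu(dt).\tag{1}$$
Let $R(\mathcal S)$ be the sum of these values over $k=1,\dots,K$.

**Lemma 1.** $\Pi_t=\sup_{\mathcal S}\,[R(\mathcal S)-C(\mathcal S)]$.

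*Proof.* If $\mathcal S$ is a best response, no update in it costs more than (1), so the revenue is at most $R(\mathcal S)$. Conversely, price each $S_k$ at (1) and all other times above $\Gamma(\emptyset)$. The destination then considers only subsets $\mathcal S'\subseteq\mathcal S$. Submodularity gives $V(\mathcal S)-V(\mathcal S')\ge\sum_{s\in\mathcal S\setminus\mathcal S'}p(s)$, so $\mathcal S$ is a best response. ∎

### B. Source's Pricing Design in Stage I

The source starts from a policy with large surplus and sells only some of its updates. Call $\mathcal S$ *lean* if deleting any one update does not increase $W$. Every policy has a lean subset with at least the same surplus, namely a subset that maximizes $W$.

Fix a lean policy with $K\ge1$ updates. For $J\subseteq\{1,\dots,K\}$, write $\mathcal S_J=\{S_j:j\in J\}$. For $1\le j\le K$ and $0\le i\le j$, define
$$A_j(i)=\int_{[S_j,S_{j+1})}g(S_i,t)\,\mu(dt),\qquad c_j=C(\mathcal S_{\{1,\dots,j\}})-C(\mathcal S_{\{1,\dots,j-1\}})\ge0.$$
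For $1\le i\le j\le K$, give the index interval $[i,j]$ the weight
$$w_{ij}=A_j(i)-A_j(i-1)-c_j\mathbf 1\{i=j\}.\tag{2}$$

**Lemma 2.** *The weights are nonnegative and sum to $W(\mathcal S)$. For every $J$,*
$$\Pi_t\ge\sum_{i\le j}w_{ij}\,\mathbf 1\{|J\cap[i,j]|=1\}.$$

*Proof.* Put $a_{ij}=A_j(i)-A_j(i-1)\ge0$. Under $\mathcal S_J$, the period $[S_j,S_{j+1})$ contributes $A_j(l)=\sum_{i\le l}a_{ij}$ to the value, where $l$ is the largest element of $J\cup\{0\}$ not exceeding $j$. Therefore
$$V(\mathcal S_J)=\sum_{i\le j}a_{ij}\mathbf 1\{J\cap[i,j]\ne\emptyset\}.$$
Deleting an element of $J$ loses exactly those intervals that contain it and no other element of $J$. Hence
$$R(\mathcal S_J)=\sum_{i\le j}a_{ij}\mathbf 1\{|J\cap[i,j]|=1\}.$$
Since $\sum_jc_j=C(\mathcal S)$, the weights sum to $W(\mathcal S)$. They are nonnegative because supermodularity and leanness give
$$c_j\le C(\mathcal S)-C(\mathcal S\setminus\{S_j\})\le V(\mathcal S)-V(\mathcal S\setminus\{S_j\})=a_{jj}.$$
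Finally, adding the elements of $J$ in increasing order and using supermodularity gives $C(\mathcal S_J)\le\sum_{j\in J}c_j$. Now apply Lemma 1. ∎

A *clock* is a sequence $0=\theta_0\le\theta_1\le\dots\le\theta_K$. Let $h(y)=(1-|y-1|)^+$ be the tent function on $[0,2]$.

**Lemma 3.** *For every clock, $\Pi_t\ge\sum_{i\le j}w_{ij}\,h(\theta_j-\theta_{i-1})$.*

*Proof.* Draw $\omega$ uniformly from $[0,1)$. Let $J$ be the set of $j$ for which $(\theta_{j-1},\theta_j]$ meets the grid $\omega+\mathbb Z$. The interval $(\theta_{i-1},\theta_j]$ contains exactly one grid point with probability $h(\theta_j-\theta_{i-1})$. In that event $|J\cap[i,j]|=1$. Take expectations in Lemma 2. ∎

The randomness is used only in the analysis. The source picks the best shift and posts deterministic prices.

## V. Log-Concave Marginal AoI Costs

**Assumption 1.** *The AoI cost is $f(x)=\int_0^x\varphi(y)\,dy$, where $\varphi\ge0$ is log-concave on $(0,\infty)$. The function $\varphi$ may vanish outside an interval.*

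The assumption holds for the powers $x^\kappa$ with $\kappa\ge1$ used in [1], and for $e^{\lambda x}-1$, $(x-d)^+$ and $\min\{x,d\}$. It also holds for $1-e^{-\lambda x}$, the normalized mean squared error in estimating an Ornstein–Uhlenbeck process from a sample of age $x$ [6].

Let $u\approx1.2564$ be the positive root of $e^u=1+2u$, and put
$$\gamma=\max_{x>0}\frac{(1-e^{-x})^2}{x}=\frac{(1-e^{-u})^2}{u}\approx0.40726.$$

### A. Profit Guarantee

Write $G_j(i)=\sum_{l\le i}w_{lj}$, and call $(w_{1j},\dots,w_{jj})$ *column $j$*. The next lemma says that later demand places relatively less value on early updates, even after operational costs are deducted.

**Lemma 4.** *Under Assumption 1, the weights (2) satisfy*
$$G_k(i)\,G_j(i')\le G_j(i)\,G_k(i')\qquad\text{for }1\le i\le i'\le j<k\le K.\tag{3}$$

*Proof.* We have $g(s,t)=\int_0^s\varphi(t-a)\,da$. For $s\le s'\le t\le t'$, it follows that
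$$g(s,t)g(s',t')-g(s,t')g(s',t)=\int_0^s\!\!\int_s^{s'}[\varphi(t-a)\varphi(t'-b)-\varphi(t'-a)\varphi(t-b)]\,db\,da.$$
The numbers $t-a$ and $t'-b$ lie between $t-b$ and $t'-a$, and the two pairs have the same sum. By log-concavity, the integrand is nonnegative.

Take $s=S_i$ and $s'=S_{i'}$, and integrate against $\mu$ over $t\in[S_j,S_{j+1})$ and $t'\in[S_k,S_{k+1})$. This gives (3) with $A$ in place of $G$. If $i=i'$, then (3) is an identity. If $i<i'$, passing from $A$ to $G$ can change only the factor $G_j(i')$, which decreases by $c_j$ when $i'=j$. That factor is on the smaller side. ∎

A slow clock leaves intervals without a grid point, and a fast clock puts several in them. We advance the clock at each step by the least amount that secures the fraction $\gamma$ of the current column. The difficulty is to show that such an amount exists.

**Lemma 5.** *For any nonnegative weights satisfying (3), there is a clock such that, for every $k$,*
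$$\sum_{i\le k}w_{ik}\,h(\theta_k-\theta_{i-1})\ge\gamma\sum_{i\le k}w_{ik}.\tag{4}$$

*Proof.* **Step 1: a potential.** For $y\ge0$, define
$$\psi(y)=\int_0^\infty[h(y+x)-\gamma]\,e^{-ux}\,dx.$$
Since $\int_0^\infty h(x)e^{-ux}dx=(1-e^{-u})^2/u^2=\gamma/u$, we have $\psi(0)=0$. On $[0,1]$,
$$u\,\psi'(y)=1-(2e^{-u}-e^{-2u})\,e^{uy},$$
which is decreasing in $y$. On $[1,\infty)$, $\psi$ is nonincreasing because $h$ is. Thus $\psi$ is unimodal: it first rises and is then nonincreasing.

Let $\theta_k$ be the smallest number that is at least $\theta_{k-1}$ and satisfies (4). We prove by induction on $k$ that it exists and that
$$\sum_{i\le k}w_{ik}\,\psi(\theta_k-\theta_{i-1})\ge0.\tag{5}$$
The invariant (5) says that (4) would hold on average if $\theta_k$ were increased by an exponential amount with rate $u$. Note that our rule gives $\theta_l=\theta_{l-1}$ whenever column $l$ is zero.

Assume both claims for all indices below $k$, and set
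$$q(x)=\sum_{i\le k}w_{ik}\,[h(\theta_{k-1}+x-\theta_{i-1})-\gamma],$$
$$I=\int_0^\infty q(x)e^{-ux}dx=\sum_{i\le k}w_{ik}\,\psi(\theta_{k-1}-\theta_{i-1}).$$

**Step 2: $I\ge0$.** If no earlier column is nonzero, then $\theta_0=\dots=\theta_{k-1}$ and $I=0$. Otherwise, let $j<k$ be the last nonzero column. Then $G_j(j)>0$ and $\theta_j=\dots=\theta_{k-1}$, so the terms of $I$ with $i>j$ vanish. For $1\le i\le j$, put
$$d_i=\psi(\theta_j-\theta_{i-1})-\psi(\theta_j-\theta_i).$$
The arguments of $\psi$ are nonincreasing in $i$, and $\psi$ is unimodal. Hence every index with $d_i<0$ precedes every index with $d_i>0$. For $l\in\{j,k\}$, define
$$X_l^+=\sum_{i:\,d_i>0}d_i\,G_l(i),\qquad X_l^-=\sum_{i:\,d_i<0}|d_i|\,G_l(i).$$
Summation by parts, with $\psi(0)=0$, gives $I=X_k^+-X_k^-$. In the same way, (5) for column $j$ reads $X_j^-\le X_j^+$.

Multiply (3) by $|d_i|\,d_{i'}$ and sum over all pairs with $d_i<0<d_{i'}$. This yields
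$$X_k^-X_j^+\le X_j^-X_k^+\le X_j^+X_k^+.$$
If $X_j^+>0$, we conclude that $I\ge0$. If $X_j^+=0$, then $X_j^-=0$, so $G_j(i)=0$ whenever $d_i<0$. For these $i$, (3) with $i'=j$ forces $G_k(i)=0$. Hence $X_k^-=0$, and again $I\ge0$.

**Step 3: advancing the clock.** Since $I\ge0$, the continuous function $q$ is not negative everywhere on $[0,\infty)$. Let $\delta$ be the first point with $q(\delta)\ge0$. Then $\theta_k=\theta_{k-1}+\delta$ is the required smallest solution of (4). Because $q<0$ on $[0,\delta)$,
$$\sum_{i\le k}w_{ik}\,\psi(\theta_k-\theta_{i-1})=e^{u\delta}\int_\delta^\infty q(x)e^{-ux}dx\ge e^{u\delta}I\ge0.$$
This is (5), and the induction is complete. ∎

We can now answer Question 1.

**Theorem 1 (Constant Guarantee).** *Under Assumption 1, for every demand profile and every nondecreasing supermodular operational cost,*
$$\gamma\,\Pi^*\le\Pi_t\le\Pi^*.$$

*Proof.* Take a nonempty lean policy $\mathcal S$. By Lemmas 2 and 4, its weights satisfy the hypotheses of Lemma 5. Summing (4) over $k$ and applying Lemma 3 gives $\Pi_t\ge\gamma W(\mathcal S)$. This also holds for the empty policy, and $\Pi^*$ is the supremum of $W$ over lean policies. The upper bound was noted in Section III-B. ∎

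### B. Tightness

**Theorem 2.** *Fix any $f$ that satisfies Assumption 1 with $\varphi(0+)>0$, and let $C=0$. The infimum of $\Pi_t/\Pi^*$ over positive, bounded random deadlines is $\gamma$.*

*Proof.* First let $f(x)=x$, and let $\mu$ have density $(1+t)^{-2}$ on $[0,T]$. This is a truncated Pareto deadline. Finely spaced updates make $\Gamma$ arbitrarily small, so
$$\Pi^*=\int_0^T\frac{t\,dt}{(1+t)^2}\ge\ln(1+T)-1.$$
Updates at or after $T$ do not affect $R$, so take $\mathcal S\subset(0,T)$ and $S_{K+1}=T$. Put $y_k=\ln\frac{1+S_k}{1+S_{k-1}}$. By (1) and the inequality $ab\le(a^2+b^2)/2$,
$$R(\mathcal S)=\sum_{k=1}^K(1-e^{-y_k})(1-e^{-y_{k+1}})\le\sum_{k=1}^{K+1}(1-e^{-y_k})^2\le\gamma\sum_{k=1}^{K+1}y_k=\gamma\ln(1+T).$$
Together with Theorem 1, this shows that $\Pi_t/\Pi^*\to\gamma$ as $T\to\infty$.

For general $f$, fix $T$ and rescale the deadline so that it is at most $\epsilon$. This does not change the ratio for a linear cost. On $[0,\epsilon]$, all increments of $f$ agree with those of $\varphi(0+)x$ up to a uniform factor $1+o(1)$ as $\epsilon\to0$. The same therefore holds for $V$ and, by (1), for $R$. Let $\epsilon\to0$ and then $T\to\infty$. ∎

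Zero operational cost is not essential. A small cost per update cannot raise $\Pi_t$, and its effect on $\Pi^*$ vanishes as that cost tends to zero.

## VI. General AoI Costs

We now drop Assumption 1. For $K\ge1$, define
$$\rho_K=\frac{n+1}{2}+\frac{K}{2^{n+1}},\qquad n=\lfloor\log_2K\rfloor.$$
This is the linear interpolation of $1+\frac12\log_2K$ between powers of two.

**Theorem 3 (Exact Worst Case).**

*(a) In every market of Section III, each policy $\mathcal S$ with at most $K$ updates satisfies $W(\mathcal S)\le\rho_K\Pi_t$. In particular, $\Pi^*\le\rho_K\Pi_t$ if such a policy attains $\Pi^*$.*

*(b) For every $K\ge1$ and $\epsilon>0$, there is a market in which $\Pi^*$ is attained with at most $K$ updates and $\Pi^*/\Pi_t\ge\rho_K-\epsilon$. Its AoI cost is strictly increasing and convex, its demand comes from a random deadline with finitely many values, and its operational cost is a nondecreasing convex function of $|\mathcal S|$.*

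*Proof of (a).* We may assume that $\mathcal S$ is lean and nonempty. For $y\ge0$, we have $h(y)/2=\min\{y,1\}-\min\{y/2,1\}$. For each length $1\le\ell\le K$, a telescoping sum gives
$$\frac12\sum_{m=0}^nh\Big(\frac{\ell}{2^m}\Big)+\frac K{2^{n+1}}\,h\Big(\frac{\ell}{K}\Big)=\Big(1-\frac{\ell}{2^{n+1}}\Big)+\frac{\ell}{2^{n+1}}=1.$$
Apply Lemma 3 to the clocks $\theta_j=j/2^m$ for $0\le m\le n$, each with multiplier $1/2$. Apply it also to $\theta_j=j/K$, with multiplier $K/2^{n+1}$. Adding these inequalities gives $\rho_K\Pi_t\ge\sum_{i\le j}w_{ij}=W(\mathcal S)$. ∎

*Proof of (b).* **Step 1: a tree of intervals.** Take the complete binary tree with root at depth $0$ and leaves at depth $n+1$. Let $N$ be its number of nodes. Give an internal node $v$ at depth $d$ the weight $\alpha_v=2^{-d-1}$, and give each leaf the weight $2^{-n-1}$. The weights on any path from a node at depth $d$ down to a leaf sum to $2^{-d}$.

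Call real intervals $(I_v)$ *tree-like* if the intervals of any two siblings are disjoint and lie in the interval of their parent. For such intervals and any policy $\mathcal S$,
$$\sum_v\alpha_v\mathbf 1\{|\mathcal S\cap I_v|=1\}\le1.\tag{6}$$
To see this, we show by upward induction that the subtree of a node $v$ at depth $d$ contributes at most $2^{-d}$. This is clear for leaves. If $|\mathcal S\cap I_v|\le1$, all contributing nodes lie on one downward path. Otherwise $v$ contributes nothing, and each child's subtree contributes at most $2^{-d-1}$.

Since $2^n\le K<2^{n+1}$, we can choose a set $\mathcal L$ of $K$ leaves that includes a child of every node at depth $n$. These leaves and their ancestors have total weight $K/2^{n+1}+(n+1)/2=\rho_K$.

**Step 2: the market.** Traverse the tree depth first. Number the events of entering and finally leaving nodes by $1,\dots,2N$, so that node $v$ receives labels $\mathrm{in}(v)<\mathrm{out}(v)$. For large $L\ge3$ and $B>1$, put
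$$m_v=L^{\mathrm{in}(v)},\qquad \tau_v=L^{\mathrm{out}(v)},\qquad b_v=\tau_v-m_v>\tau_v/L,$$
and define
$$f(x)=x+\sum_vB^{\mathrm{out}(v)}(x-b_v)^+,\qquad \mu(dt)=\sum_v\frac{2\alpha_v}{B^{\mathrm{out}(v)}m_v^2}\,\mathbf 1\{t\le\tau_v\}\,dt.$$
The cost $f$ is strictly increasing and convex. Up to a constant factor, which scales $V$ and $R$ equally, $\mu$ comes from a random deadline with values $\tau_v$.

Let $\nu(da,dt)=f'(t-a)\,da\,\mu(dt)$ on $\{0<a\le t\}$. Since $g(s,t)=\int_0^sf'(t-a)\,da$,
$$V(\mathcal S)=\nu\{(a,t):\mathcal S\cap[a,t]\ne\emptyset\},\qquad R(\mathcal S)=\nu\{(a,t):|\mathcal S\cap[a,t]|=1\}.$$

Expand $\nu$ by pairing the term of $\mu$ for node $v$ with each term of $f$.

- The term for $v$ itself gives $\alpha_v\nu_v$, where $\nu_v$ is the uniform distribution on the triangle $\{a>0,\ t\le\tau_v,\ t-a>b_v\}$. This triangle has area $m_v^2/2$.
- A node $v'$ with $\mathrm{out}(v')>\mathrm{out}(v)$ gives nothing, because $b_{v'}>\tau_{v'}/L\ge\tau_v$.
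- The other nodes and the linear term give mass $O(1/B)$ for fixed $L$.

Thus $\nu=\sum_v\alpha_v\nu_v+\nu'$, where $\nu'\ge0$ has mass $O(1/B)$.

**Step 3: the two profits.** Draw $(a_v,t_v)$ from $\nu_v$, independently over $v$. We always have $\tau_v/L<t_v\le\tau_v$ and $a_v<m_v$. The density of $a_v$ is at most $2/m_v$. Hence, with probability at least $1-2N/L$, we have $a_v>m_v/L$ for all $v$.

On this event, the endpoint with label $r$ lies in $(L^{r-1},L^r]$. The endpoints therefore occur in traversal order, and the intervals $[a_v,t_v]$ are tree-like. By (6), uniformly over all policies,
$$R(\mathcal S)\le1+\frac{2N}{L}\sum_v\alpha_v+O(1/B).$$
Also $m_v\in[a_v,t_v]$ for every $v$. On the same event, the $K$-update policy $\mathcal S^\circ=\{m_v:v\in\mathcal L\}$ therefore meets the intervals of the leaves in $\mathcal L$ and of all their ancestors. Hence $V(\mathcal S^\circ)\ge(1-2N/L)\rho_K$.

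Finally, set $C(\mathcal S)=M(|\mathcal S|-K)^+$ with $M>\Gamma(\emptyset)$. Policies with more than $K$ updates have negative surplus, so $\Pi^*$ is attained with at most $K$ updates. Moreover, $\Pi^*\ge V(\mathcal S^\circ)$ and $\Pi_t\le\sup_{\mathcal S}R(\mathcal S)$. Choose $L$ large and then $B$ large. ∎

This answers Question 2. Making the deadline in [1] random is enough to destroy every constant guarantee over the class of convex AoI costs.

## VII. Properties

We first return to the constant demand of [1] and consider concave AoI costs.

**Proposition 1 (Constant Demand).** *Let $\mu$ be Lebesgue measure on $[0,T]$, let $C=0$, and let $T\to\infty$.*

*(a) If $f(x)=1-e^{-\lambda x}$ with $\lambda>0$, then $\Pi_t/\Pi^*\to\gamma$.*

*(b) If $f=1-e^{-H}$, where $H$ is continuous, increasing, unbounded and strictly concave with $H(0)=0$, then $\limsup\Pi_t/\Pi^*<\gamma$.*

*(c) If $f(x)=\ln(1+x)$ and $\mathcal S_K$ consists of $K$ equally spaced updates, then $\liminf W(\mathcal S_K)/\Pi_t\ge\frac12\log_2(K+1)$ for each fixed $K$. In particular, $\Pi_t/\Pi^*\to0$.*

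*Proof.* Let $F(x)=\int_0^xf$. Take $\mathcal S\subset(0,T)$, and put $S_{K+1}=T$ and $x_k=S_k-S_{k-1}$. The marginal value (1) equals $F(x_k+x_{k+1})-F(x_k)-F(x_{k+1})$. Since $F$ is convex, $F(x+y)\le[F(2x)+F(2y)]/2$. Therefore $R(\mathcal S)\le\sum_{k=1}^{K+1}x_k\,r(x_k)$, where
$$r(x)=\frac{F(2x)-2F(x)}x=\int_0^1[f(x+xz)-f(xz)]\,dz\ge0.$$
It follows that
$$\Pi_t\le T\sup_{x>0}r(x).\tag{7}$$

In (a) and (b), $\Pi^*=F(T)=(1-o(1))T$. Write $H(x)=\lambda x$ in case (a). For $0<z<1$, concavity gives $H(xz)\ge zH(x)$ and $H(x+xz)\le(1+z)H(x)$. Hence
$$r(x)\le\frac{(1-e^{-H(x)})^2}{H(x)}\le\gamma.$$
Together with (7) and Theorem 1, this proves (a). In (b), the first inequality is strict for every $x>0$. The function $r$ is continuous and tends to zero at $0$ and at $\infty$, so $\sup r<\gamma$.

In (c), $r(x)\le\int_0^1\ln\frac{1+z}z\,dz=2\ln2$. On the other hand, $F(x)=(1+x)\ln(1+x)-x$ gives
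$$W(\mathcal S_K)=F(T)-(K+1)F\Big(\frac T{K+1}\Big)=T\ln(K+1)+o(T).$$
The claim follows from (7). ∎

Part (b) applies to $f(x)=1-\frac12e^{-\lambda x}-\frac12e^{-\lambda'x}$ for any distinct $\lambda,\lambda'>0$. So the guarantee $\gamma$ holds for a destination tracking one Ornstein–Uhlenbeck process, and fails for a destination tracking two with different rates. Part (c) shows that the logarithmic cost of [5] comes within an additive $1$ of the bound in Theorem 3(a).

In [1], a flat price earns as much as any time-dependent price. With varying demand, the guarantee of Theorem 1 requires prices that actually vary.

**Proposition 2 (Flat Prices).** *Let $f(x)=x$ and $C=0$. For every $K\ge1$, there is a demand profile with $\Pi_t\ge\gamma\ln(K+1)$ under which every flat price earns at most $2$.*

*Proof.* Put mass $2^{-k}/k$ at time $2^k$ for $k=1,\dots,K$. Then $\Pi^*=\sum_{k\le K}1/k\ge\ln(K+1)$, and Theorem 1 gives the first claim.

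Suppose that a flat price $p>0$ sells $l\ge1$ updates. Each has marginal value at least $p$, so each period $[S_k,S_{k+1})$ with $1\le k\le l$ contains an atom. The first atom at or after $S_l$ is therefore at time $2^m$ for some $m\ge l$. By (1),
$$p\le2^m\sum_{k\ge m}\frac{2^{-k}}{k}\le\frac2m\le\frac2l.$$
The revenue $lp$ is at most $2$. ∎

## VIII. Numerical Results

The following values are evaluations of the formulas above. Take the horizon $T=30$ used in [1], with constant demand, $C=0$ and $f(x)=1-e^{-x}$. Then $\Pi^*\approx29$, while a single update earns less than $1$. Theorem 1 and (7) give
$$11.81\le\Pi_t\le12.22.$$
For comparison, selling 24 updates at times $0.625,\,1.875,\dots,29.375$ earns
$$22(1-e^{-1.25})^2+2(1-e^{-1.25})(1-e^{-0.625})\approx11.86.$$
The loss factor at this horizon thus lies between $2.37$ and $2.45$, close to its limit $1/\gamma$.

For unrestricted AoI costs, Theorem 3 gives these worst-case factors.

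| $K$ | 1 | 2 | 3 | 4 | 5 | 8 | 64 | 1024 |
|---|---|---|---|---|---|---|---|---|
| $\rho_K$ | 1 | 1.5 | 1.75 | 2 | 2.125 | 2.5 | 4 | 6 |

A loss factor of at most $2$ is therefore guaranteed in every market whose optimum uses at most four updates. It can fail with five.

## IX. Conclusions

We have determined the worst-case loss from pricing fresh data by time alone under arbitrary demand, for one destination with known costs. If the marginal AoI cost is log-concave, the sharp factor is $1/\gamma\approx2.4554$. For general AoI costs, and equally for convex ones, it is $\rho_K=\frac12\log_2K+O(1)$ when the optimum uses at most $K$ updates. Log-concavity is a sufficient condition for a constant guarantee, and we have not characterized all AoI costs that admit one. That characterization remains open, as does the best constant for convex costs under exponential discounting.
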